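\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\vv}{\vec{v}}
\newcommand{\uu}{\vec{u}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}
\newcommand{\wl}[1]{$#1$-\textsf{WL}}
\newcommand{\fwl}[1]{$#1$-\textsf{FWL}}
\newcommand{\awl}[1]{$#1$-\textsf{AWL}}
\newcommand{\kgt}[1]{$#1$-\texttt{GT}}
\newcommand{\atp}{\mathrm{atp}}
\newcommand{\softmax}{\mathsf{softmax}}
\newcommand{\FFN}{\mathsf{FFN}}

\title{Locating Pure Transformers in the Weisfeiler--Leman Hierarchy}
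\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pure transformers apply unmodified self-attention to the $k$-tuples of nodes of a graph. M\"uller and Morris showed that they simulate the $k$-dimensional Weisfeiler--Leman algorithm (\wl{k}) and a slight refinement of it. We prove that the same architecture, with the same number of tokens and an embedding dimension of the same order, is strictly more expressive than the \wl{(k+1)} for every $k$. For the two smallest orders the gain is larger: node tokens reach the \wl{3}, and pair tokens surpass the \wl{4}. The construction uses one attention head per layer, one set of weights serves graphs of all sizes, and the output does not depend on the choice of Laplacian eigenvectors. We also show that these levels are optimal among transformers that treat node identifiers symmetrically. Both directions follow from a color refinement algorithm that captures the expressive power of such transformers exactly.
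\end{abstract}

\section{Introduction}

Many graph transformers build the graph into the attention mechanism. \emph{Pure} transformers keep the standard layer of \citet{Vas17} and see the graph only through their input tokens. The expressive power of both kinds is commonly measured against the \wl{k} hierarchy for graph isomorphism testing \citep{CFI92,Gro21}.

For pure transformers, the known results pair the $k$-th level of this hierarchy with $n^k$ tokens, one for each $k$-tuple of nodes. \citet{Kim22} reach the \wl{k} with $\mathit{bell}(2k)$ heads. \citet{MM24} introduce the \kgt{k}, which needs $2k$ heads and, for $k\geq 2$, simulates the $\delta$-\wl{k}. That algorithm is strictly stronger than the \wl{k} \citep{Mor20}, but no stronger than the \wl{(k+1)}. With these results, a guarantee of \wl{3} power costs $n^3$ tokens and $n^6$ attention scores per head. They also leave open whether the correspondence between token order and level is tight.

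\paragraph{Present work} We address the following question.
\begin{center}
\emph{How high in the Weisfeiler--Leman hierarchy does a pure transformer on $k$-tuples reach?}
\end{center}
Put
\begin{equation}\label{eq:kstar}
k^*\coloneqq\begin{cases}k+2 & \text{if } k\in\{1,2\},\\ k+1 & \text{if } k\geq 3.\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that the \kgt{k} is at least as expressive as the \wl{k^*} and distinguishes some graphs that the \wl{2k} does not. In particular, $n$ tokens suffice for \wl{3} power. Theorem~\ref{thm:limits} shows that neither $k^*$ nor $2k$ can be increased, at any depth and with any number of heads, if the transformer treats node identifiers symmetrically. Both theorems rest on an exact characterization of such transformers, Theorem~\ref{thm:align}. In the theorems of \citet{MM24}, the parameters are chosen after the graph. Ours are chosen once for all graphs. In Section~\ref{sec:impl}, we carry the lower bounds over to learned Laplacian encodings and obtain \wl{3} power for sparse tokenizations. Table~\ref{tab:comparison} compares the guarantees.

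\begin{table}[t]
\centering
\caption{Guarantees for pure transformers on graphs with $n$ nodes, for fixed $k$. Here, $\sqsubset A$ means strictly more expressive than $A$. Our construction uses four layers per iteration, whereas those of \citet{ZYW24} and \citet{MM24} use one.}\label{tab:comparison}
\smallskip
\begin{tabular}{lcccc}
\toprule
Transformer & Tokens & Heads & Dimension & Guarantee\\
\midrule
\citet{Kim22} & $n^k$ & $\mathit{bell}(2k)$ & $O(n)$ & \wl{k}\\
\citet{ZYW24} & $n^k$ & $k$ & $O(1)$ & \wl{k}\\
\citet{MM24}, $k=1$ & $n$ & $1$ & $O(n)$ & \wl{1}\\
\citet{MM24}, $k\geq2$ & $n^k$ & $2k$ & $O(n)$ & $\delta$-\wl{k}\\
\midrule
This work, $k=1$ & $n$ & $1$ & $5n+2$ & \wl{3}\\
This work, $k=2$ & $n^2$ & $1$ & $6n+2$ & $\sqsubset$ \wl{4}\\
This work, $k\geq3$ & $n^k$ & $1$ & $(k+4)n+2$ & $\sqsubset$ \wl{(k+1)}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work} Besides the two works above, \citet{ZYW24} approximate the \wl{k} on $n^k$ tokens in constant dimension by giving each token its index. The Edge Transformer \citep{MKBM24} attains the \wl{3} on $n^2$ tokens, and FloydNet \citep{YZY26} relates a similar design to higher levels. Both replace standard attention by an operation on three or more tokens. \citet{SMM25} characterize attention with a graph-dependent bias by the generalized-distance \textsf{WL}.

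Two works are close to our construction for $k=1$. \citet{Yeh25} store one matrix row per token and show that linear width suffices to compute powers of the adjacency matrix; see \citet{Bec26} for a comparison of adjacency and spectral tokens. The Point Set Transformer of \citet{WLZ24} splits tokens into scalar and vector channels, is equivariant under orthogonal maps, and counts cycles of length up to seven using modified attention. We borrow the row-per-token layout and the split into channels. To our knowledge, no earlier result shows that standard attention on $k$-tuples subsumes the \wl{k^*}, for any $k$.

Our proofs use several further known ideas. Passing from pairwise separation to generic parameters by analyticity follows \citet{Ami23} and \citet{HAD24}. \citet{SMM25} use linear independence of exponentials to make softmax attention injective. Refinements that aggregate over several new nodes at once are studied by \citet{Fen23} and \citet{ZZ24}. Our impossibility result moves the twist in a graph of \citet{CFI92}, as do \citet{DR07} and \citet{Neu24}.

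\section{Background}\label{sec:background}

Graphs are simple and undirected, with node set $[n]$ and labels $\ell\colon[n]\to\mathbb{N}$. We only compare graphs of equal order. We write $\vec{A}$, $\vec{D}$ and $\vec{L}=\vec{D}-\vec{A}$ for the adjacency, degree and Laplacian matrices. Vectors are rows, $\vec{M}_v$ is row $v$ of a matrix $\vec{M}$, and $\vec{e}_v$ is the $v$-th unit vector. The \emph{atomic type} $\atp(\vv)$ of a tuple records which entries are equal and which are adjacent. We number the hierarchy as \citet{MM24} do. Thus, the \wl{1} and the \wl{2} are equally expressive, and for $r\geq2$ the \wl{(r+1)} is equivalent to the folklore algorithm \fwl{r}; see Appendix~\ref{app:wl}.

A standard transformer layer with $M$ heads updates tokens $\vec{X}(\vv)\in\Rb^d$, $\vv\in[n]^k$, to
\begin{equation}\label{eq:layer}
\vec{X}'(\vv)=\FFN\Bigg(\vec{X}(\vv)+\sum_{i=1}^M\sum_{\uu\in[n]^k}
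\frac{\exp\kappa_i(\vec{X}(\vv),\vec{X}(\uu))}{\sum_{\uu'}\exp\kappa_i(\vec{X}(\vv),\vec{X}(\uu'))}\;\nu_i(\vec{X}(\uu))\Bigg),
\end{equation}
with scores $\kappa_i(x,y)=x\vec{W}^{Q,i}(y\vec{W}^{K,i})^T$ and values $\nu_i(y)=y\vec{W}^{V,i}\vec{W}^{O,i}$. The usual factor $1/\sqrt{d_k}$ is absorbed into $\vec{W}^{Q,i}$.

The \kgt{k} of \citet{MM24} applies such layers to the tokens
\begin{equation}\label{eq:tokens}
\vec{X}^{(0)}(\vv)=\big[\vec{F}(v_j)+\vec{P}(v_j)\big]_{j=1}^k\vec{W}+\mathrm{emb}(\atp(\vv)).
\end{equation}
Here, $\vec{F}(v)$ encodes the label of $v$, $\mathrm{emb}$ is a learnable embedding, and the \emph{structural embedding} $\vec{P}(v)$ is the output of a feed-forward network applied to the degree and a positional encoding (PE) of $v$. For $k=1$, the last term is absent and $\vec{W}$ is absorbed into $\vec{F}$ and $\vec{P}$. The structural embedding must be \emph{node-} and \emph{adjacency-identifying}. That is, some bilinear score between its rows has its row maxima exactly on the diagonal, and another has them exactly on the edges.

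\section{Expressive power of pure transformers}\label{sec:theory}

We use the PE
\begin{equation}\label{eq:pe}
\mathrm{PE}(v)=\big[\,\vec{U}_v\;\;(\vec{L}\vec{U})_v\,\big]\in\Rb^{2n},
\end{equation}
where $\vec{U}$ is an orthogonal matrix whose rows serve as node identifiers. If $\vec{L}=\vec{U}\vec{\Sigma}\vec{U}^T$ is an eigendecomposition, then \eqref{eq:pe} is the spectral encoding $[\vec{U}\;\;\vec{U}\vec{\Sigma}]$. If $\vec{U}=\vec{I}$, it consists of one-hot identifiers and Laplacian rows. Since $\vec{U}\vec{U}^T=\vec{I}$ and $-(\vec{L}\vec{U})\vec{U}^T=\vec{A}-\vec{D}$, it is node- and adjacency-identifying on graphs without isolated nodes, the class that \citet{MM24} consider.

A model with identifiers can give different outputs on two copies of the same graph. With unrestricted weights, it is also universal on graphs of a fixed size \citep{Kre21}. We therefore ask that each layer respect the arbitrariness of $\vec{U}$. Write $\Rb^d=\Rb^p\oplus(\Rb^n)^q$, so that a token consists of $p$ \emph{scalars} and $q$ \emph{registers}. For an $n\times n$ matrix $\vec{Q}$, let $x\vec{Q}$ be the token obtained from $x$ by multiplying each register by $\vec{Q}$.

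\begin{definition}[Symmetric and tied parameterizations]\label{def:symmetric}
Let $\Gamma$ be the group of all orthogonal matrices or of all permutation matrices of order $n$, and let $\vec{U}$ range over $\Gamma$. A parameterization of the \kgt{k}, together with a token-wise \emph{readout} $\psi$, is \emph{symmetric} if the following hold.
\begin{enumerate}
\item The scalars of $\vec{X}^{(0)}(\vv)$ depend only on $\atp(\vv)$ and on the labels and degrees of $v_1,\dots,v_k$. Each register is a fixed linear combination of the vectors $\vec{U}_{v_j}$ and $(\vec{L}\vec{U})_{v_j}$, $j\in[k]$.
\item For all $\vec{Q}\in\Gamma$, every layer satisfies $\kappa_i(x\vec{Q},y\vec{Q})=\kappa_i(x,y)$, $\nu_i(x\vec{Q})=\nu_i(x)\vec{Q}$ and $\FFN(x\vec{Q})=\FFN(x)\vec{Q}$, and the readout satisfies $\psi(x\vec{Q})=\psi(x)$.
\end{enumerate}
A symmetric parameterization is \emph{tied} if $\Gamma$ is the orthogonal group, the $\FFN$ of every layer is linear, and these linear maps and all attention matrices $\vec{W}^Q,\vec{W}^K,\vec{W}^V,\vec{W}^O$ have the form $\vec{W}_0\oplus(\vec{W}_1\otimes\vec{I}_n)$ with $\vec{W}_0\in\Rb^{p\times p}$ and $\vec{W}_1\in\Rb^{q\times q}$.
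\end{definition}

The coefficients of a tied parameterization do not involve $n$, so they define a transformer for graphs of every size. A linear map is exactly an MLP with one hidden layer and activation $g\in\{\mathrm{ReLU},\mathrm{GELU}\}$, because $g(x)-g(-x)=x$. We prove lower bounds for tied parameterizations, so they also hold for the unrestricted \kgt{k}. We prove upper bounds for all symmetric ones, even if $\FFN$ and $\psi$ are arbitrary functions.

By induction over the layers, the tokens computed with $\vec{U}$ are the tokens computed with $\vec{I}$, multiplied by $\vec{U}$. Hence, the readout $\psi_G(\vv)$ of the last-layer token of $\vv$ does not depend on $\vec{U}$. A parameterization \emph{distinguishes} $G$ and $H$ if $\oms\psi_G(\vv)\mid\vv\in[n]^k\cms\neq\oms\psi_H(\vv)\mid\vv\in[n]^k\cms$. A class of parameterizations distinguishes them if one of its members does.

\subsection{Transformers with 3-WL expressive power}

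We start with node tokens. Earlier constructions spend $\Theta(n)$ coordinates on identifiers that never change and serve only to route messages. We use such coordinates as memory. A matrix $\vec{Y}\in\Rb^{n\times n}$ of colors of node pairs fits into one register, with token $v$ holding $(\vec{Y}\vec{U})_v$. A head with queries $\vec{Y}_1\vec{U}$, keys $\vec{Y}_2\vec{U}$ and values $\vec{Y}_3\vec{U}$ returns
\[
\softmax(\vec{Y}_1\vec{Y}_2^T)\,\vec{Y}_3\,\vec{U}.
\]
Thus, attention multiplies stored matrices, and for $\vec{Y}_2=\vec{Y}_3=\vec{I}$ it exponentiates their entries, up to normalization. Matrix products and entry-wise nonlinearities are the ingredients of networks with \wl{3} power \citep{Mar19}. The obstacle is that normalization can erase multiplicities. We recover them from the weight that a token assigns to itself, and obtain the following result.

\begin{theorem}\label{thm:one}
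The tied \kgt{1}, the symmetric \kgt{1} and the \wl{3} distinguish the same pairs of graphs.
\end{theorem}

This is the case $k=1$ of Theorems~\ref{thm:main} and~\ref{thm:limits} below. Counting the embedding dimension, a layer of our \kgt{1} takes $O(n^3)$ arithmetic operations, the same order as a layer of the Edge Transformer.

\subsection{Transformers beyond $(k+1)$-WL expressive power}

For general $k$, coordinate $w$ of a register of token $\vv$ holds a color of the $(k+1)$-tuple $(\vv,w)$. A score compares two tokens coordinate by coordinate, and a value passes coordinate $w$ of the key to coordinate $w$ of the query. The following algorithm retains all information that these two operations can see.

\begin{definition}[Attention Weisfeiler--Leman]\label{def:awl}
On a graph $G$, the \awl{k} colors the pairs $(\vv,w)\in[n]^k\times[n]$. It starts with $\chi_0(\vv,w)\coloneqq(\atp(\vv,w),\ell(v_1),\dots,\ell(v_k))$ and sets
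\begin{align*}
\pi_t(\vv,\uu)&\coloneqq\oms(\chi_t(\vv,z),\chi_t(\uu,z))\mid z\in[n]\cms,\\
\chi_{t+1}(\vv,w)&\coloneqq\big(\chi_t(\vv,w),\;\oms(\pi_t(\vv,\uu),\chi_t(\uu,w))\mid\uu\in[n]^k\cms\big).
\end{align*}
The \emph{token color} of $\vv$ is $C_t(\vv)\coloneqq\oms\chi_t(\vv,w)\mid w\in[n]\cms$. Superscripts indicate the graph. The \awl{k} distinguishes two graphs if their multisets of token colors differ for some $t$.
\end{definition}

The next theorem shows that this algorithm describes the symmetric \kgt{k} exactly; the proof is in Appendix~\ref{app:align}.

\begin{theorem}\label{thm:align}
Let $k\geq1$ and $t\geq0$.
\begin{enumerate}
\item[(a)] For every symmetric parameterization of the \kgt{k} with $t$ layers, $C^G_t(\vv)=C^H_t(\vv')$ implies $\psi_G(\vv)=\psi_H(\vv')$.
\item[(b)] There is a tied parameterization with $4t+1$ single-head layers, two scalars and $k+4$ registers such that
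\[
C^G_t(\vv)=C^H_t(\vv')\iff\psi_G(\vv)=\psi_H(\vv')
\]
for all $n$, all graphs $G,H$ on $[n]$, all orthogonal identifier matrices for $G$ and $H$, and all $\vv,\vv'\in[n]^k$. Its readout is an inner product of two registers plus a multiple of a scalar.
\item[(c)] With the tokenization and readout of (b), the implication ``$\Leftarrow$'' holds, simultaneously for all these inputs, for Lebesgue almost every choice of $4t+1$ tied single-head layers.
\end{enumerate}
\end{theorem}

It remains to compare two combinatorial algorithms. The color $\chi_{t+1}(\vv,w)$ sees the $k$ tuples obtained by substituting the same node $w$ into $\vv$, and this gives the \fwl{k}. For $k\leq2$, a query and a key together hold all colors needed for an update of the \fwl{(k+1)}, and this gives one more level. Finally, a single score involves $2k+1$ nodes, which is enough to count cliques of that size. These observations yield our main result; see Appendix~\ref{app:lower}.

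\begin{theorem}\label{thm:main}
Let $k\geq1$, and let $k^*$ be as in \eqref{eq:kstar}.
\begin{enumerate}
\item[(a)] The tied \kgt{k} is at least as expressive as the \wl{k^*}. More precisely, for each $t$, one tied parameterization with $4t+5$ single-head layers and $d=(k+4)n+2$ distinguishes all pairs of graphs, of all orders $n$, that $t$ iterations of the \fwl{(k^*-1)} distinguish.
\item[(b)] With five layers, the tied \kgt{k} distinguishes a pair of graphs that the \wl{2k} does not distinguish.
\end{enumerate}
Consequently, the \kgt{k} is strictly more expressive than the \wl{(k+1)} for all $k\geq1$, and the \kgt{2} is strictly more expressive than the \wl{4}.
\end{theorem}

\subsection{Limits of symmetric transformers}

One might expect the gain of two levels to persist for $k\geq3$. However, an update of the \fwl{(k+1)} involves all $k+2$ subsets of size $k+1$ of a set of $k+2$ nodes. A token on $k$ of these nodes stores colors for only two of the subsets, so a query and a key cover at most four. For $k\geq3$, some subset is always missed. In Appendix~\ref{app:upper}, we turn this count into a pair of indistinguishable graphs.

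\begin{theorem}\label{thm:limits}
Let $k\geq1$.
\begin{enumerate}
\item[(a)] There are two unlabeled graphs that the \wl{(k^*+1)} distinguishes but no symmetric parameterization of the \kgt{k} does, whatever its number of layers, heads, scalars and registers.
\item[(b)] The symmetric \kgt{k} is at most as expressive as the \wl{(2k+1)}.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:limits} settle the comparison with every level. The symmetric \kgt{k} is at least as expressive as the \wl{r} if and only if $r\leq k^*$, and at most as expressive if and only if $r\geq2k+1$. It is incomparable to all levels strictly between $k^*$ and $2k+1$.

\section{Implementation details}\label{sec:impl}

We now connect the lower bounds to two design choices of \citet{MM24}. The proofs are in Appendix~\ref{app:impl}.

\paragraph{Learned Laplacian encodings} Their encoding LPE applies a feed-forward network $\phi$ to the pairs $(\vec{U}_{vj},\lambda_j+\epsilon_j)$ and aggregates the results over $j$. Here, $\lambda_j$ is the eigenvalue belonging to column $j$ of the eigenvector matrix $\vec{U}$, and $\epsilon_j$ is learnable. LPE can take the place of \eqref{eq:pe}.

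\begin{proposition}\label{prop:lpe}
Fix $k,t,n$, a finite set of labels and $\varepsilon>0$. There is a parameterization of the \kgt{k} with LPE on all $n$ eigenpairs of $\vec{L}$ whose readouts are within $\varepsilon$ of those in Theorem~\ref{thm:align}(b), for all graphs on $[n]$ with these labels and all orthonormal eigenbases. For small $\varepsilon$, rounding to the nearest exact readout therefore recovers $C_t$.
\end{proposition}

\paragraph{Sparse tokenizations} The \kgt{(k,s)} keeps only those tuples that induce at most $s$ connected components. For the \kgt{(2,1)}, whose tokens are the nodes and edges, \citet{MM24} prove expressivity strictly above the \wl{1}. Theorem~\ref{thm:one} strengthens this guarantee as well.

\begin{proposition}\label{prop:sparse}
For $1\leq s\leq k$, the tied \kgt{(k,s)} is at least as expressive as the \wl{3}.
\end{proposition}

\section{Conclusion}

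Pure transformers on $k$-tuples reach the \wl{(k+2)} for $k\leq2$ and the \wl{(k+1)} for $k\geq3$, and no higher level is subsumed when identifiers are treated symmetrically. The gain comes from using the $\Theta(n)$ identifier coordinates of a token to store colors. Like the theorems of \citet{MM24}, our results assume real arithmetic, and we do not bound the precision needed to separate readouts. The spectral version uses all $n$ eigenvectors. It remains open how much of this power survives at logarithmic precision or sublinear width, and whether training makes use of it.

\begin{thebibliography}{99}\small
\bibitem[Amir et~al.(2023)]{Ami23} T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.
\bibitem[Bechler-Speicher et~al.(2026)]{Bec26} M.~Bechler-Speicher, G.~Yehudai, G.~Harari, C.~Sanford, A.~Globerson, and J.~Bruna. Lost in tokenization: Fundamental trade-offs in graph tokenization for transformers. arXiv:2605.22471, 2026.
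\bibitem[Cai et~al.(1992)]{CFI92} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4):389--410, 1992.
\bibitem[Dawar and Richerby(2007)]{DR07} A.~Dawar and D.~Richerby. The power of counting logics on restricted classes of finite structures. \emph{CSL}, 2007.
\bibitem[Dvo\v{r}\'ak(2010)]{Dvo10} Z.~Dvo\v{r}\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory}, 64(4):330--342, 2010.
\bibitem[Feng et~al.(2023)]{Fen23} J.~Feng, L.~Kong, H.~Liu, D.~Tao, F.~Li, M.~Zhang, and Y.~Chen. Extending the design space of graph neural networks by rethinking folklore Weisfeiler--Lehman. \emph{NeurIPS}, 2023.
\bibitem[Grohe(2021)]{Gro21} M.~Grohe. The logic of graph neural networks. \emph{LICS}, 2021.
\bibitem[Hella(1996)]{Hel96} L.~Hella. Logical hierarchies in PTIME. \emph{Inf. Comput.}, 129(1):1--19, 1996.
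\bibitem[Hordan et~al.(2024)]{HAD24} S.~Hordan, T.~Amir, and N.~Dym. Weisfeiler Leman for Euclidean equivariant machine learning. \emph{ICML}, 2024.
\bibitem[Kim et~al.(2022)]{Kim22} J.~Kim, T.~D. Nguyen, S.~Min, S.~Cho, M.~Lee, H.~Lee, and S.~Hong. Pure transformers are powerful graph learners. \emph{NeurIPS}, 2022.
\bibitem[Kreuzer et~al.(2021)]{Kre21} D.~Kreuzer, D.~Beaini, W.~L. Hamilton, V.~L\'etourneau, and P.~Tossou. Rethinking graph transformers with spectral attention. \emph{NeurIPS}, 2021.
\bibitem[Maron et~al.(2019)]{Mar19} H.~Maron, H.~Ben-Hamu, H.~Serviansky, and Y.~Lipman. Provably powerful graph networks. \emph{NeurIPS}, 2019.
\bibitem[Mityagin(2015)]{Mit15} B.~Mityagin. The zero set of a real analytic function. arXiv:1512.07276, 2015.
\bibitem[Morris et~al.(2020)]{Mor20} C.~Morris, G.~Rattan, and P.~Mutzel. Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. \emph{NeurIPS}, 2020.
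\bibitem[M\"uller and Morris(2024)]{MM24} L.~M\"uller and C.~Morris. Aligning transformers with Weisfeiler--Leman. \emph{ICML}, 2024. arXiv:2406.03148.
\bibitem[M\"uller et~al.(2024)]{MKBM24} L.~M\"uller, D.~Kusuma, B.~Bonet, and C.~Morris. Towards principled graph transformers. \emph{NeurIPS}, 2024.
\bibitem[Neuen(2024)]{Neu24} D.~Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. \emph{STACS}, 2024. Numbering as in arXiv:2304.07011.
\bibitem[Roberson(2022)]{Rob22} D.~E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
\bibitem[Stoll et~al.(2025)]{SMM25} T.~Stoll, L.~M\"uller, and C.~Morris. Generalizable insights for graph transformers in theory and practice. \emph{NeurIPS}, 2025.
\bibitem[Vaswani et~al.(2017)]{Vas17} A.~Vaswani et~al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem[Wang et~al.(2024)]{WLZ24} X.~Wang, P.~Li, and M.~Zhang. Graph as point set. \emph{ICML}, 2024.
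\bibitem[Yehudai et~al.(2025)]{Yeh25} G.~Yehudai, C.~Sanford, M.~Bechler-Speicher, O.~Fischer, R.~Gilad-Bachrach, and A.~Globerson. Depth-width tradeoffs for transformers on graph tasks. \emph{NeurIPS}, 2025.
\bibitem[Yu et~al.(2026)]{YZY26} J.~Yu, M.~Zeng, and Q.~Ye. FloydNet: A learning paradigm for global relational reasoning. arXiv:2601.19094, 2026.
\bibitem[Zhou et~al.(2024)]{ZYW24} C.~Zhou, R.~Yu, and Y.~Wang. On the theoretical expressive power and the design space of higher-order graph transformers. \emph{AISTATS}, 2024.
\bibitem[Zhou and Zhang(2024)]{ZZ24} J.~Zhou and M.~Zhang. Fine-grained expressive power of Weisfeiler--Leman: A homomorphism counting perspective. arXiv:2410.03517, 2024.
\end{thebibliography}

\appendix

\section{Weisfeiler--Leman}\label{app:wl}

We collect the published results on the hierarchy that we use. Let $\vv[j\to z]$ be the tuple $\vv$ with its $j$-th entry replaced by $z$. For $r\geq2$, the \fwl{r} colors $r$-tuples by $F^r_0(\vv)=(\atp(\vv),\ell(v_1),\dots,\ell(v_r))$ and
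\[
F^r_{t+1}(\vv)=\Big(F^r_t(\vv),\;\oms\big(F^r_t(\vv[1\to z]),\dots,F^r_t(\vv[r\to z])\big)\mid z\in[n]\cms\Big).
\]
By induction on $t$, the color $F^r_t(\vv)$ determines the color of each reordering of $\vv$. The \wl{r} differs in that it forms a separate multiset for each position $j$. Either algorithm distinguishes two graphs if their multisets of colors differ in some iteration. Let $\mathsf{C}^r$ be first-order logic with counting quantifiers and $r$ variables.

\begin{fact}[\citealp{CFI92,Hel96,Dvo10,Gro21}]\label{fact:wl}
For $r\geq2$, the following are equivalent: the \wl{r} does not distinguish $G$ and $H$; the graphs satisfy the same $\mathsf{C}^r$ sentences; Duplicator wins the bijective $r$-pebble game on them. For $r\geq3$, this holds if and only if the \fwl{(r-1)} does not distinguish them. For unlabeled graphs, it holds if and only if every graph of treewidth less than $r$ has equally many homomorphisms to $G$ and to $H$.
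\end{fact}

Let $B$ be a connected \emph{base graph}. Its \emph{CFI graphs} are unlabeled. Their nodes are the pairs $(x,T)$, where $x$ is a node of $B$ and $T$ is a set of edges incident to $x$ with $|T|$ even. We say that $(x,T)$ lies \emph{above} $x$. In the graph $G_\emptyset$, the nodes $(x,T)$ and $(y,T')$ are adjacent if $xy\in E(B)$ and $xy\notin T\triangle T'$. For $e\in E(B)$, the graph $G_e$ is defined in the same way, except that for $xy=e$ the second condition is $xy\in T\triangle T'$.

\begin{fact}[\citealp{Rob22,Neu24}]\label{fact:cfi}
For $r\geq2$, the \wl{r} distinguishes $G_\emptyset$ and $G_e$ if and only if $B$ has treewidth less than $r$.
\end{fact}

To match the sources, replace $(x,T)$ by $(x,T\triangle\{e\})$ above one endpoint $x$ of $e$. This turns $G_e$ into their twisted graph. If the treewidth is at least $r$, then Duplicator wins the bijective $r$-pebble game \citep[Lemma~4.4]{Neu24}. Conversely, $B$ has more homomorphisms to $G_\emptyset$ than to $G_e$, by \citet[Theorem~3.13]{Rob22} applied to the identity map of $B$. Fact~\ref{fact:wl} translates both statements.

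\section{Alignment of the $k$-GT with the $k$-AWL}\label{app:align}

In this section, we prove Theorem~\ref{thm:align}. Since readouts do not depend on the identifiers, we take $\vec{U}=\vec{I}$ throughout. The \emph{row} of $\vv$ is the sequence
\[
R^G_t(\vv)\coloneqq\big(\chi^G_t(\vv,1),\dots,\chi^G_t(\vv,n)\big).
\]
It determines all earlier rows. It also determines $\vv$, because $\chi_0(\vv,w)$ records whether $w=v_j$.

\subsection{Symmetric layers}

For a permutation $\sigma$ of $[n]$, let $\sigma G$ be the renumbered graph, and let $\vec{Q}_\sigma$ be the matrix with $\vec{e}_w\vec{Q}_\sigma=\vec{e}_{\sigma w}$. An \emph{assignment} is a family of tokens $\vec{X}_G(\vv)$, indexed by all graphs on $[n]$ and all $k$-tuples, such that $\vec{X}_{\sigma G}(\sigma\vv)=\vec{X}_G(\vv)\vec{Q}_\sigma$ for all $\sigma$. By Definition~\ref{def:symmetric}, the initial tokens form an assignment, and symmetric layers map assignments to assignments.

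Call an assignment \emph{$t$-bounded} if $R^G_t(\vv)=R^H_t(\vv')$ implies $\vec{X}_G(\vv)=\vec{X}_H(\vv')$. Colors are invariant under isomorphisms, so applying this property to $\sigma G$ and $H$ gives
\begin{equation}\label{eq:perm}
\chi^G_t(\vv,z)=\chi^H_t(\vv',\sigma z)\ \text{ for all } z
\quad\Longrightarrow\quad
\vec{X}_G(\vv)\vec{Q}_\sigma=\vec{X}_H(\vv').
\end{equation}

\begin{lemma}\label{lem:bounded}
A symmetric layer maps a $t$-bounded assignment to a $(t+1)$-bounded one.
\end{lemma}
\begin{proof}
Let $R^G_{t+1}(\vv)=R^H_{t+1}(\vv')$. Then the residual terms $\vec{X}_G(\vv)$ and $\vec{X}_H(\vv')$ are equal. Fix $w\in[n]$. Since $\chi^G_{t+1}(\vv,w)=\chi^H_{t+1}(\vv',w)$, there is a bijection $\uu\mapsto\uu'$ of $[n]^k$ with
\[
\pi^G_t(\vv,\uu)=\pi^H_t(\vv',\uu')\quad\text{and}\quad\chi^G_t(\uu,w)=\chi^H_t(\uu',w).
\]
For each $\uu$, the first equality gives a permutation $\sigma$ that matches the row of $\vv$ with that of $\vv'$ and, at the same time, the row of $\uu$ with that of $\uu'$. By \eqref{eq:perm} and the invariance of $\kappa_i$, the pairs $(\vv,\uu)$ and $(\vv',\uu')$ have equal scores in every head. As this holds for all $\uu$, they also have equal attention weights.

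The rows of $\uu$ and $\uu'$ have the same multiset of entries and agree at $w$. Hence, they are also matched by a permutation $\tau$ that fixes $w$. By \eqref{eq:perm}, $\nu_i(\vec{X}_G(\uu))\vec{Q}_\tau=\nu_i(\vec{X}_H(\uu'))$. So the two values agree in all scalars and in coordinate $w$ of every register.

It follows that the two arguments of $\FFN$ in \eqref{eq:layer} agree in all scalars and in coordinate $w$ of every register. Since $w$ was arbitrary, the arguments are equal, and so are the outputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}(a)]
The row $R_0(\vv)$ determines $\vv$, the labels of its entries and the rows $\vec{A}_{v_j}$. Thus, the initial tokens are $0$-bounded, and by Lemma~\ref{lem:bounded} the tokens after $t$ layers are $t$-bounded. If $C^G_t(\vv)=C^H_t(\vv')$, then some $\sigma$ satisfies the premise of \eqref{eq:perm}. The claim follows from the invariance of $\psi$.
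\end{proof}

\subsection{Simulating one iteration}

We use two standard tools. The first is that the functions $x\mapsto\exp\langle x,y\rangle$ on $\Rb^m$ are linearly independent for distinct $y\in\Rb^m$. The second is the following lemma.

\begin{lemma}\label{lem:generic}
Let $(g_\omega)$ be a countable family of real analytic maps from $\Rb^m$ to Euclidean spaces. For almost every $\theta\in\Rb^m$, any two of the maps that agree at $\theta$ are identical.
\end{lemma}
\begin{proof}
The zero set of a nonzero real analytic function has measure zero \citep{Mit15}, and there are countably many pairs of maps.
\end{proof}

There are only countably many pairs $(G,\vv)$, over all orders $n$. So Lemma~\ref{lem:generic} applies to families indexed by these pairs.

Between iterations, our tokens have the form
\begin{equation}\label{eq:form}
\vec{X}_G(\vv)=\big[\,1\;\;\bar\ell_G(\vv)\;\big|\;\vec{e}_{v_1}\;\cdots\;\vec{e}_{v_k}\;\;\vec{Y}_G(\vv)\;\;\vec{0}\;\;\vec{0}\;\;\vec{0}\,\big],
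\end{equation}
with two scalars and $k+4$ registers. We write $\vec{Y}_G(\vv,w)$ for coordinate $w$ of $\vec{Y}_G(\vv)$. Call an assignment of this form, given for every $n$, \emph{$t$-exact} if
\[
R^G_t(\vv)=R^H_t(\vv')\iff\big(\bar\ell_G(\vv),\vec{Y}_G(\vv)\big)=\big(\bar\ell_H(\vv'),\vec{Y}_H(\vv')\big).
\]
A $t$-exact assignment is $t$-bounded, since a row determines its tuple. It has two further properties.
\begin{enumerate}
\item[(E1)] For every permutation $\sigma$, we have $\chi^G_t(\vv,z)=\chi^H_t(\vv',\sigma z)$ for all $z$ if and only if $\bar\ell_G(\vv)=\bar\ell_H(\vv')$ and $\vec{Y}_G(\vv,z)=\vec{Y}_H(\vv',\sigma z)$ for all $z$.
\item[(E2)] Suppose that $C^G_t(\vv)=C^H_t(\vv')$. Then $\vec{Y}_G(\vv)$ and $\vec{Y}_H(\vv')$ have the same multiset of entries. Moreover, $\vec{Y}_G(\vv,w)=\vec{Y}_H(\vv',w')$ if and only if $\chi^G_t(\vv,w)=\chi^H_t(\vv',w')$.
\end{enumerate}
Property (E1) is exactness for $\sigma G$ and $H$. In (E2), it gives the first claim and $\bar\ell_G(\vv)=\bar\ell_H(\vv')$. For the second claim, note that two sequences with the same multiset of entries, and with equal entries at $w$ and $w'$, are matched by a permutation sending $w$ to $w'$. Apply this to the two rows for one direction and to the two vectors for the other, and use (E1).

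\paragraph{Initialization} Fix a transcendental number $\xi$ and put
\[
\bar\ell_G(\vv)=\sum_{j=1}^k\xi^j\,\ell(v_j),\qquad
\vec{Y}_G(\vv)=\sum_{j=1}^k\big(\xi^j\,\vec{e}_{v_j}+\xi^{k+j}\,\vec{L}_{v_j}\big).
\]
These tokens are an instance of \eqref{eq:tokens}: take $\vec{F}(v)+\vec{P}(v)=[\,1\;\;\ell(v)\;\;\mathrm{PE}(v)\;\;\vec{0}\,]$ and a suitable $\vec{W}$. Labels and entries of $\vec{L}$ are integers. Hence, $(\bar\ell_G(\vv),\vec{Y}_G(\vv))$ determines, and is determined by, the data $\ell(v_j),\vec{e}_{v_j},\vec{L}_{v_j}$ for $j\in[k]$. The same is true of $R^G_0(\vv)$. So the initial assignment is $0$-exact.

\paragraph{The block} One iteration is simulated by four tied single-head layers with parameters
\[
\theta=(a,b,c,\alpha,\beta,\gamma,\mu,\eta_0,\dots,\eta_k)\in\Rb^{k+8}.
\]
The first layer has the score $a\langle\vec{Y}(\vv),\vec{e}_{u_1}\rangle$, writes the value $\vec{e}_{u_1}$ into the first empty register, and has the identity as its $\FFN$. Every node is the first entry of exactly $n^{k-1}$ tuples, so the register receives the vector $\vec{E}^a(\vv)$ with
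\[
\vec{E}^a(\vv,w)=\frac{\exp(a\vec{Y}(\vv,w))}{\sum_z\exp(a\vec{Y}(\vv,z))}.
\]
In the same way, the next two layers write $\vec{E}^b(\vv)$ and $\vec{E}^c(\vv)$ into the other empty registers. The fourth layer has the score $S(\vv,\uu)+\mu\,m(\vv,\uu)$, where
\begin{align*}
S(\vv,\uu)&=\alpha\,\langle\vec{E}^a(\vv),\vec{E}^b(\uu)\rangle+\beta\,\langle\vec{e}_{v_1},\vec{Y}(\uu)\rangle+\gamma\cdot1\cdot\bar\ell(\uu),\\
m(\vv,\uu)&=\sum_{j=1}^k\langle\vec{e}_{v_j},\vec{e}_{u_j}\rangle=|\{j\mid v_j=u_j\}|.
\end{align*}
This is a combination of $k+2$ inner products of registers and one product of scalars, so tied query and key matrices realize it. The value $\eta_0\vec{E}^c(\uu)+\sum_j\eta_j\vec{e}_{u_j}$ is added to the register $\vec{Y}$, and the $\FFN$ resets the last three registers to zero. The output again has the form \eqref{eq:form}, with $\vec{Y}$ replaced by
\begin{equation}\label{eq:update}
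\vec{Y}'(\vv)=\vec{Y}(\vv)+\frac{1}{Z(\vv)}\sum_{\uu}\exp\big(S(\vv,\uu)+\mu\,m(\vv,\uu)\big)\Big(\eta_0\vec{E}^c(\uu)+\sum_{j=1}^k\eta_j\vec{e}_{u_j}\Big),
\end{equation}
where $Z(\vv)=\sum_{\uu}\exp(S(\vv,\uu)+\mu\,m(\vv,\uu))$.

\begin{lemma}\label{lem:block}
If the input of the block is $t$-exact, then its output is $(t+1)$-exact for almost every $\theta$.
\end{lemma}
\begin{proof}
After three layers, each token is a function of the corresponding input token, so the assignment is still $t$-bounded. By Lemma~\ref{lem:bounded}, the output of the block is $(t+1)$-bounded for every $\theta$.

For the converse, note that $\theta\mapsto(\bar\ell_G(\vv),\vec{Y}'_G(\vv))$ is real analytic. By Lemma~\ref{lem:generic}, it suffices to assume
\begin{equation}\label{eq:assume}
\bar\ell_G(\vv)=\bar\ell_H(\vv')\quad\text{and}\quad\vec{Y}'_G(\vv)=\vec{Y}'_H(\vv')\ \text{ for all }\theta,
\end{equation}
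and to deduce $R^G_{t+1}(\vv)=R^H_{t+1}(\vv')$. Setting $\eta_0=\dots=\eta_k=0$ gives $\vec{Y}_G(\vv)=\vec{Y}_H(\vv')$; call this vector $x$. By exactness, $R^G_t(\vv)=R^H_t(\vv')$, and in particular $\vv=\vv'$.

\emph{Step 1: the normalizers agree.} Let $J\in\{G,H\}$. In \eqref{eq:update}, take the coefficient of $\eta_j$ in coordinate $v_j$, and sum over $j\in[k]$. The result is
\[
\frac{1}{Z_J(\vv)}\sum_{\uu}m(\vv,\uu)\exp\big(S_J(\vv,\uu)+\mu\,m(\vv,\uu)\big)=\frac{\partial}{\partial\mu}\log Z_J(\vv).
\]
By \eqref{eq:assume}, the ratio $Z_G(\vv)/Z_H(\vv)$ therefore does not depend on $\mu$. Only $\uu=\vv$ has $m(\vv,\uu)=k$, so $\exp(-k\mu)Z_J(\vv)$ tends to $\exp S_J(\vv,\vv)$ as $\mu\to\infty$. The score $S_J(\vv,\vv)$ is the same for both graphs, because it is computed from $x$, $v_1$ and $\bar\ell_J(\vv)$. Thus, $Z_G(\vv)=Z_H(\vv)$ for all $\theta$. Setting $\mu=0$ and comparing the coefficients of $\eta_0$, we obtain
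\begin{equation}\label{eq:unnormalized}
\sum_{\uu}\exp\big(S_G(\vv,\uu)\big)\,\vec{E}^c_G(\uu,w)=\sum_{\uu}\exp\big(S_H(\vv,\uu)\big)\,\vec{E}^c_H(\uu,w)
\end{equation}
for all $w\in[n]$ and all $a,b,c,\alpha,\beta,\gamma$.

\emph{Step 2: the score encodes $\pi_t$.} Let $J,J'\in\{G,H\}$ and $\uu,\uu'\in[n]^k$. We claim that $S_J(\vv,\uu)$ and $S_{J'}(\vv,\uu')$ are the same function of $(a,b,\alpha,\beta,\gamma)$ if and only if $\pi^J_t(\vv,\uu)=\pi^{J'}_t(\vv,\uu')$. Write $y=\vec{Y}_J(\uu)$ and $y'=\vec{Y}_{J'}(\uu')$.

If the two values of $\pi_t$ are equal, then one permutation $\sigma$ matches both pairs of rows. It fixes $v_1$, since $\chi_t(\vv,z)$ records whether $z=v_1$. By (E1), we have $\bar\ell_J(\uu)=\bar\ell_{J'}(\uu')$, $x_z=x_{\sigma z}$ and $y_z=y'_{\sigma z}$ for all $z$. So all three terms of the scores agree.

Conversely, suppose that the scores are the same function. The coefficients of $\gamma$ and $\beta$ give $\bar\ell_J(\uu)=\bar\ell_{J'}(\uu')$ and $y_{v_1}=y'_{v_1}$. The coefficient of $\alpha$, multiplied by $\sum_z\exp(ax_z)$, gives
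\begin{equation}\label{eq:pair}
\frac{\sum_z\exp(ax_z+by_z)}{\sum_z\exp(by_z)}=\frac{\sum_z\exp(ax_z+by'_z)}{\sum_z\exp(by'_z)}\qquad\text{for all }a,b.
\end{equation}
The color $\chi_t(\vv,v_1)$ occurs only once in its row. By (E2), applied to this row and itself, $x_z\neq x_{v_1}$ for all $z\neq v_1$. Comparing the coefficients of $\exp(ax_{v_1})$ in \eqref{eq:pair} and using $y_{v_1}=y'_{v_1}$ shows that the two denominators are equal. Hence, the numerators are equal, and linear independence yields $\oms(x_z,y_z)\mid z\in[n]\cms=\oms(x_z,y'_z)\mid z\in[n]\cms$. Take a permutation matching these multisets. By (E1), it matches both pairs of rows, which proves the claim.

\emph{Step 3: recovering the multiset.} By Step 2 and Lemma~\ref{lem:generic}, we can fix $(a,b,\alpha,\beta,\gamma)$ such that two of the $2n^k$ numbers $S_J(\vv,\uu)$ are equal exactly when the corresponding values of $\pi_t$ are. Multiplying $(\alpha,\beta,\gamma)$ by $\zeta\in\Rb$ multiplies each score by $\zeta$, and \eqref{eq:unnormalized} holds for all $\zeta$. Linear independence in $\zeta$ gives, for every value $P$ of $\pi_t$, every $w$ and every $c$,
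\[
\sum_{\uu\colon\pi^G_t(\vv,\uu)=P}\vec{E}^c_G(\uu,w)=\sum_{\uu\colon\pi^H_t(\vv,\uu)=P}\vec{E}^c_H(\uu,w).
\]
Since $P$ determines $C_t(\uu)$, all tuples $\uu$ in the two sums have the same token color. By (E2), all terms have the same denominator, which we cancel. Linear independence in $c$ now shows that both sums range over the same multiset of numbers $\vec{Y}(\uu,w)$. By (E2) again, they range over the same multiset of colors $\chi_t(\uu,w)$.

As $P$ was arbitrary, the multiset $\oms(\pi_t(\vv,\uu),\chi_t(\uu,w))\mid\uu\in[n]^k\cms$ is the same in $G$ and $H$. Together with $R^G_t(\vv)=R^H_t(\vv)$, this gives $\chi^G_{t+1}(\vv,w)=\chi^H_{t+1}(\vv,w)$ for every $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}(b) and (c)]
Choose $t$ blocks one after the other by Lemma~\ref{lem:block}. After $4t$ layers, the assignment is $t$-exact. Add one layer that computes $\vec{E}^a$, for a new parameter $a$, and use the readout
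\[
\psi_G(\vv)=\langle\vec{E}^a_G(\vv),\vec{Y}_G(\vv)\rangle+\gamma\,\bar\ell_G(\vv)
=\frac{\partial}{\partial a}\log\sum_z\exp(a\vec{Y}_G(\vv,z))+\gamma\,\bar\ell_G(\vv),
\]
with a new parameter $\gamma$. By (E1), equal token colors give equal readouts.

Conversely, suppose that $\psi_G(\vv)=\psi_H(\vv')$ for all $(a,\gamma)$. Then $\bar\ell_G(\vv)=\bar\ell_H(\vv')$. The two exponential sums have the same logarithmic derivative and the same value $n$ at $a=0$, so they are equal. By linear independence, $\vec{Y}_G(\vv)$ and $\vec{Y}_H(\vv')$ have the same multiset of entries, and (E1) gives $C^G_t(\vv)=C^H_t(\vv')$. Lemma~\ref{lem:generic} provides one pair $(a,\gamma)$ that works for all inputs. This proves (b).

For (c), the readouts are real analytic functions of the coefficients of the $4t+1$ tied layers. By (b), these functions differ for tuples with different token colors. So the claim follows from Lemma~\ref{lem:generic}.
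\end{proof}

\section{Expressivity of the $k$-AWL}

By Theorem~\ref{thm:align}, the tied \kgt{k}, the symmetric \kgt{k} and the \awl{k} distinguish the same pairs of graphs. It thus suffices to study the \awl{k}.

\subsection{Lower bounds}\label{app:lower}

Below, ``determines'' always refers to a function that does not depend on the graph.

\begin{lemma}\label{lem:read}
The multiset $\pi_t(\vv,\uu)$ determines $C_t(\uu)$, the colors $\chi_t(\vv,u_j)$ and $\chi_t(\uu,v_j)$ for all $j\in[k]$, and $\atp(\vv,\uu)$. The pair $(\pi_t(\vv,\uu),\chi_t(\uu,w))$ determines which entries of $\uu$ equal which of $v_1,\dots,v_k,w$.
\end{lemma}
\begin{proof}
The second components of the elements of $\pi_t(\vv,\uu)$ form $C_t(\uu)$. Exactly one element has a second component recording $z=u_j$, and its first component is $\chi_t(\vv,u_j)$. The color $\chi_t(\uu,v_j)$ is found symmetrically. The remaining claims hold because $\chi_t$ determines atomic types.
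\end{proof}

\begin{lemma}\label{lem:fwl}
For $k\geq2$, the token color $C_t(\vv)$ determines $F^k_t(\vv)$. For $k\in\{1,2\}$, the color $\chi_{t+1}(\vv,w)$ determines $F^{k+1}_t(\vv,w)$.
\end{lemma}
\begin{proof}
We prove both statements by induction on $t$. The first is clear for $t=0$. By Lemma~\ref{lem:read}, the multiset in $\chi_{t+1}(\vv,w)$ has exactly one element that records $\uu=\vv[j\to w]$, and this element determines $C_t(\vv[j\to w])$. Hence, $C_{t+1}(\vv)$ determines $C_t(\vv)$ and
\[
\oms\big(C_t(\vv[1\to w]),\dots,C_t(\vv[k\to w])\big)\mid w\in[n]\cms.
\]
By induction, it determines $F^k_{t+1}(\vv)$.

For the second statement, the element of $\chi_1(\vv,w)$ that belongs to $\uu=(w,\dots,w)$ reveals $\ell(w)$. So $\chi_1(\vv,w)$ determines $F^{k+1}_0(\vv,w)$. Now assume that $\chi_{t+1}$ determines $F^{k+1}_t$, and consider $\chi_{t+2}(\vv,w)$. Its first component determines $F^{k+1}_t(\vv,w)$.

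If $k=1$, then by Lemma~\ref{lem:read} its second component determines $\oms(\chi_{t+1}(z,w),\chi_{t+1}(v,z))\mid z\in[n]\cms$. This gives $F^2_{t+1}(v,w)$.

If $k=2$, we keep only the elements with $u_2=w$, that is, with $\uu=(z,w)$ for some $z\in[n]$. By Lemma~\ref{lem:read}, each of them determines
\[
\chi_{t+1}((z,w),v_2),\qquad\chi_{t+1}((z,w),v_1),\qquad\chi_{t+1}((v_1,v_2),z).
\]
By induction and reordering, these colors determine $F^3_t(z,v_2,w)$, $F^3_t(v_1,z,w)$ and $F^3_t(v_1,v_2,z)$. The multiset of these triples over $z$ gives $F^3_{t+1}(v_1,v_2,w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The multiset of token colors $C_{t+1}$ of a graph determines the multisets of the colors $C_t$ and $\chi_{t+1}$. By Lemma~\ref{lem:fwl}, it determines the multiset of the colors $F^{k^*-1}_t$. Apply Theorem~\ref{thm:align}(b) with $t+1$ in place of $t$, and then Fact~\ref{fact:wl}.

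(b) The color $C_1(\vv)$ determines $\oms\pi_0(\vv,\uu)\mid\uu\in[n]^k\cms$. By Lemma~\ref{lem:read}, $\pi_0(\vv,\uu)$ determines $\atp(\vv,\uu)$, and hence $\oms\atp(\vv,\uu,z)\mid z\in[n]\cms$. So the multiset of the colors $C_1$ determines the number of cliques of size $2k+1$.

Consider the CFI graphs over the complete graph on $2k+1$ nodes, which has treewidth $2k$. By Fact~\ref{fact:cfi}, the \wl{2k} does not distinguish them. In $G_\emptyset$, the nodes $(x,\emptyset)$ form a clique of size $2k+1$. Such a clique in $G_e$ would contain one node $(x,T_x)$ above each $x$. The edge $e$ would lie in exactly one set $T_x$, and every other edge in zero or two. Then $\sum_x|T_x|$ would be odd, although every $|T_x|$ is even. Hence, $G_e$ has no such clique, and Theorem~\ref{thm:align}(b) with $t=1$ applies.

The final claims follow from (a) and (b), since $k^*\geq k+1$ and $2k\geq k+1$, and since $k^*=2k=4$ for $k=2$.
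\end{proof}

\subsection{Upper bounds}\label{app:upper}

We first give a condition on the base graph under which the \awl{k} cannot detect the twisted edge.

\begin{lemma}\label{lem:hide}
Let $B$ be connected. Suppose that every set $V$ of at most $k$ nodes of $B$ is assigned a set $\mathcal{S}(V)$ of edges, such that the following hold for all such sets $V,V'$.
\begin{enumerate}
\item[(i)] No edge in $\mathcal{S}(V)$ has an endpoint in $V$.
\item[(ii)] $\mathcal{S}(V)\cap\mathcal{S}(V')\neq\emptyset$.
\item[(iii)] For every node $z$ of $B$, some component of $B-(V\cup\{z\})$ contains an endpoint of every edge in $\mathcal{S}(V)$.
\end{enumerate}
Then, for every edge $e_0$, the \awl{k} does not distinguish $G_\emptyset$ and $G_{e_0}$.
\end{lemma}
\begin{proof}
Let $e\neq e'$ be edges with a common endpoint $x$. The map that sends $(x,T)$ to $(x,T\triangle\{e,e'\})$ and fixes all other nodes is an isomorphism $G_e\to G_{e'}$. Composing such maps along a path gives the following statement.
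\begin{enumerate}
\item[$(\ast)$] If a connected set $D$ of nodes of $B$ contains an endpoint of $e$ and an endpoint of $e'$, then there is an isomorphism $G_e\to G_{e'}$ that keeps every node above its base node and fixes all nodes that are not above $D$.
\end{enumerate}

All CFI graphs over $B$ have the same node set, which we number once. For a $k$-tuple $\vv$, let $V_{\vv}$ be the set of base nodes below its entries. We show by induction on $t$ that
\begin{equation}\label{eq:hide}
R^{G_e}_t(\vv)=R^{G_\emptyset}_t(\vv)\qquad\text{for all }\vv\text{ and all }e\in\mathcal{S}(V_{\vv}).
\end{equation}
The graphs $G_e$ and $G_\emptyset$ differ only on pairs of nodes that both lie above endpoints of $e$. So (i) gives the case $t=0$.

For the induction step, fix $\vv$, an edge $e\in\mathcal{S}(V_{\vv})$, and a node $w$ above a base node $z$. The first components of $\chi_{t+1}(\vv,w)$ in $G_e$ and $G_\emptyset$ agree by induction. We split the second component into the parts
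\[
M^J(\vec{x})\coloneqq\oms(\pi^J_t(\vv,\uu),\chi^J_t(\uu,w))\mid\uu\text{ lies above }\vec{x}\cms,
\]
where $J$ is the graph and $\vec{x}$ ranges over the $k$-tuples of base nodes. Fix $\vec{x}$, and use (ii) to choose $e'\in\mathcal{S}(V_{\vv})\cap\mathcal{S}(\{x_1,\dots,x_k\})$. By (iii) and $(\ast)$, there is an isomorphism $G_e\to G_{e'}$ that fixes $\vv$ and $w$ and permutes the tuples above $\vec{x}$. Thus, $M^{G_e}(\vec{x})=M^{G_{e'}}(\vec{x})$. By induction, the rows $R_t$ of $\vv$ and of every $\uu$ above $\vec{x}$ are the same in $G_{e'}$ and $G_\emptyset$. These rows determine $\pi_t(\vv,\uu)$ and $\chi_t(\uu,w)$, so $M^{G_{e'}}(\vec{x})=M^{G_\emptyset}(\vec{x})$. Taking the union over $\vec{x}$ proves \eqref{eq:hide} for $t+1$.

Finally, fix $t$ and $\vec{x}$, and choose $e\in\mathcal{S}(\{x_1,\dots,x_k\})$, which is nonempty by (ii). Consider the multiset of the colors $C_t(\vv)$ over all $\vv$ above $\vec{x}$. It is the same in $G_{e_0}$ and $G_e$ by $(\ast)$, with $D$ the set of all base nodes. It is the same in $G_e$ and $G_\emptyset$ by \eqref{eq:hide}. The union over $\vec{x}$ gives the lemma.
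\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(a)]
Let $r=k^*$. We build a base graph $B$ from a clique $K=\{c_0,\dots,c_r\}$, with indices modulo $r+1$. Put $K_i=K\setminus\{c_i\}$. For each $i\in\{0,\dots,r\}$ and $j\in[2k+1]$, add a node $a_{ij}$ adjacent to all of $K_i$, and then a node $b_{ij}$ adjacent to $a_{ij}$ and to all of $K_i\setminus\{c_{i+1}\}$. Each new node is attached to a clique of size $r$, so $B$ is an $r$-tree and has treewidth $r$. By Fact~\ref{fact:cfi}, the \wl{(r+1)} distinguishes the CFI graphs over $B$.

It remains to check the conditions of Lemma~\ref{lem:hide}. For $|V|\leq k$, call an index $i$ \emph{blocked} by $V$ if $|V\cap K_i|\geq r-1$, and put
\[
\mathcal{S}(V)\coloneqq\{a_{ij}b_{ij}\mid i\text{ is not blocked by }V\text{ and }a_{ij},b_{ij}\notin V\}.
\]
Condition (i) holds by definition.

For (ii), suppose first that $k\leq2$. Then $r-1=k+1$, so no index is blocked. If $k\geq3$, then $r-1=k$, and $V$ blocks $i$ only if $V$ is a $k$-element subset of $K$ and $c_i$ is one of the two nodes of $K\setminus V$. So $V$ and $V'$ together block at most four of the $k+2\geq5$ indices. In both cases, some index $i$ is blocked by neither set. The $2k+1$ edges $a_{ij}b_{ij}$ with this index are pairwise disjoint, so one of them avoids $V\cup V'$.

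For (iii), put $V^+=V\cup\{z\}$. Since $|V^+|\leq k+1\leq r$, the set $K\setminus V^+$ is a nonempty clique. Let $D$ be the component of $B-V^+$ containing it, and let $a_{ij}b_{ij}\in\mathcal{S}(V)$, so that $|V\cap K_i|\leq r-2$. If $z\neq a_{ij}$, then $a_{ij}\notin V^+$, and at most $r-1$ of its $r$ neighbors in $K_i$ lie in $V^+$. Hence, $a_{ij}\in D$. If $z=a_{ij}$, then $b_{ij}\notin V^+$, and at most $r-2$ of its $r-1$ neighbors in $K_i$ lie in $V^+$. Hence, $b_{ij}\in D$.

By Lemma~\ref{lem:hide} and Theorem~\ref{thm:align}(a), no symmetric parameterization distinguishes the two graphs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(b)]
Fix $n$ and use the $2k+1$ variables $\vec{x}=(x_1,\dots,x_k)$, $\vec{y}=(y_1,\dots,y_k)$ and $z$. On graphs of order $n$, the statement that exactly $m$ tuples $\vec{y}$ satisfy a formula can be expressed without further variables. Indeed, the number of such tuples is $\sum_i i\,n_i$, where $n_i$ counts the values of $y_1$ with exactly $i$ extensions. The statement is thus a finite disjunction over the possible sequences $(n_i)$, and we conclude by induction on the length of $\vec{y}$.

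We show by induction on $t$ that each value $c$ of $\chi_t$ is defined, on graphs of order $n$, by a $\mathsf{C}^{2k+1}$ formula $\varphi_c(\vec{x},z)$. For $t=0$, a quantifier-free formula suffices. Given the formulas for $t$, exchanging $\vec{x}$ and $\vec{y}$ throughout yields $\varphi_c(\vec{y},z)$. A value $P$ of $\pi_t$, in which $(c,c')$ has multiplicity $P(c,c')$, is defined by
\[
\vartheta_P(\vec{x},\vec{y})\coloneqq\bigwedge_{(c,c')\in P}\exists^{=P(c,c')}z\,\big(\varphi_c(\vec{x},z)\wedge\varphi_{c'}(\vec{y},z)\big).
\]
No other pairs of colors can occur, since the multiplicities sum to $n$. Likewise, a value $(c,M)$ of $\chi_{t+1}$ is defined by the conjunction of $\varphi_c(\vec{x},z)$ with the statements that exactly $M(P,c')$ tuples $\vec{y}$ satisfy $\vartheta_P(\vec{x},\vec{y})\wedge\varphi_{c'}(\vec{y},z)$, for all $(P,c')\in M$.

Counting over $z$ now defines each token color, and counting over $\vec{x}$ expresses how often it occurs. So graphs that satisfy the same $\mathsf{C}^{2k+1}$ sentences are not distinguished by the \awl{k}. The claim follows from Fact~\ref{fact:wl} and Theorem~\ref{thm:align}(a).
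\end{proof}

\section{LPE and sparse tokenizations}\label{app:impl}

\begin{proof}[Proof of Proposition~\ref{prop:lpe}]
As in \citet{MM24}, we use the offsets $\epsilon_j$ to tell the eigenpairs apart. The eigenvalues of $\vec{L}$ lie in $[0,n]$. With $\epsilon_j=2nj$, the number $\lambda_j+\epsilon_j$ lies in $I_j=[2nj,2nj+n]$, and these intervals are disjoint. Define
\[
\phi^*(x,y)\coloneqq\big[\,x\,\vec{e}_j\;\;\;x\,(y-2nj)\,\vec{e}_j\,\big]\qquad\text{for }x\in[-1,1],\ y\in I_j.
\]
For every graph and every orthonormal eigenbasis,
\[
\sum_{j=1}^n\phi^*(\vec{U}_{vj},\lambda_j+\epsilon_j)=\big[\,\vec{U}_v\;\;(\vec{U}\vec{\Sigma})_v\,\big]=\big[\,\vec{U}_v\;\;(\vec{L}\vec{U})_v\,\big].
\]
The function $\phi^*$ is continuous on a compact set, so a feed-forward network $\phi$ approximates it uniformly. With sum aggregation, LPE therefore approximates \eqref{eq:pe} uniformly. The exact inputs form a compact set, and the rest of the model is continuous, so the readouts converge uniformly too. The exact readouts take finitely many values, because they do not depend on $\vec{U}$. Rounding is thus correct once $\varepsilon$ is less than half the smallest gap between them.
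\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
The tokens of the \kgt{(k,s)} include all diagonal tuples $(v,\dots,v)$. Fix $t$ and take the \kgt{1} of Theorem~\ref{thm:align}(b). Initialize the token of $\vv$ with that of the node $v_1$, and append a scalar $\Delta(\vv)\in\{0,1\}$, read off the atomic type, that indicates whether $\vv$ is diagonal. Add $\omega\,\Delta(\uu)$ to every score, for a parameter $\omega\in\Rb$, and use the readout $(\Delta,\psi)$. This parameterization is tied.

For a fixed graph, let $\omega\to\infty$. By induction over the layers, the attention weights of non-diagonal keys tend to zero, and the token of $\vv$, apart from $\Delta$, converges to the token of $v_1$ in the \kgt{1}. Hence, for two diagonal tuples whose nodes have different token colors $C_t$ under the \awl{1}, the readouts are different analytic functions of $\omega$. By Lemma~\ref{lem:generic}, one value of $\omega$ separates all such pairs, over all graphs. For this value, the multiset of readouts determines the multiset of these token colors. Lemma~\ref{lem:fwl} and Fact~\ref{fact:wl} complete the proof.
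\end{proof}

\end{document}
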